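# Worth a Second Look: Optimal Sampling Rates for Progressive Trendlines and Heatmaps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A progressive visualization estimates $m$ group means from samples, and it gains speed by pooling neighboring groups into blocks. If the data consist of $k$ unknown blocks, $n$ uniform samples give squared error of order $k\log m/n$. We determine what is possible when the sampler may react to what it has seen: the optimal error is of order $k\log\log m/n$, for trendlines, for heatmaps, and in every fixed dimension. The lower bound holds against all adaptive samplers. The upper bound comes from a polynomial-time algorithm that can be stopped at any point after a short warm-up. On arbitrary data it competes with every partition into rectangles, of every size, with leading constant $1+o(1)$. For trendlines, the optimal rate survives the requirement that each frame split one segment of the previous frame. For heatmaps, we prove that refinement can force quadratically many blocks.

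## 1. INTRODUCTION

Analysts who explore large tables often act on a chart before its query has finished. Rahman et al. [1] built IncVisage for this situation. It samples all groups uniformly and displays a piecewise constant chart that gains one split per iteration. Their analysis compares each split with the best next split. It does not bound the distance between the resulting chart and the best chart of that size, and it leaves open how quickly any sampler could produce an accurate one. This paper settles the second issue and gives an algorithm with a guarantee of the first kind. We ask: ***over all ways of choosing samples, how fast can a visualization approach the best piecewise constant picture of the data?***

**Illustrative Example.** Consider a flat trendline with one bump of unknown position and width. Under uniform sampling, noise creates many false bumps. The largest has squared norm about $\sigma^2\log m/n$, and a narrow true bump weaker than this is lost among them.

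Now flag every dyadic interval whose apparent bump exceeds a much lower threshold, a large multiple of $\sigma^2\log\log m/n$. There will be very many false flags. However, a group lies in only about $\log m$ dyadic intervals, so the false flags cover a tiny share of the axis, and a careful second look at them is cheap. With a threshold of smaller order, they would cover almost everything. This suggests that an adaptive sampler pays for the number of shapes through a point, and not for the number of positions.

**Open Questions.** The example leaves several gaps. Could a cleverer sampler, using many rounds, remove the remaining $\log\log m$? Does the second look still work when blocks have arbitrary boundaries, which take $\log m$ bits each to specify? What happens in a heatmap, where two partitions into $k$ blocks can cross in $k^2$ places? And can the result be displayed by successive splits?

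**Contributions.** Let $\mathrm{opt}_k$ be the squared error of the best $k$-block approximation. Our algorithm, *Revisit*, produces after any $n\ge Cm\ln\ln m$ samples an estimate $\nu_n$ with

$$\sqrt{\mathbb E\,\mathrm{err}(\nu_n)}\le\min_k\left[(1+o(1))\sqrt{\mathrm{opt}_k}+C\sigma\sqrt{\frac{k\ln\ln m}{n}}\right]$$

(Theorem 2). No adaptive sampler can improve the order of the second term for $2d+1\le k\le\sqrt m$, where $d$ is the dimension (Theorem 1). Every allocation fixed in advance must pay $\ln m$ in place of $\ln\ln m$.

We then obtain an incrementally improving trendline with the optimal rate (Theorem 3), and show that heatmaps admit no such result without a quadratic growth in size (Theorem 4). Our tools also show that the factor $2\ln m$ in the oracle inequality of Donoho and Johnstone [2] becomes $\Theta(\ln\ln m)$ for the Haar basis under adaptive sampling (Theorem 5). These are results about rates. The constants are large, and we claim no practical speedup.

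**Prior Work.** Under uniform sampling, the rate $k\log(m/k)/n$ for segmentations is classical [3, 4]. For arrays, polynomial-time estimators are given in [5, 6]. In dimension three and above, they lose further powers of $\log m$ or of $k$ on general partitions. For adaptive sampling, the best lower bound we know is $\Omega(k/n)$, inherited from sparse vectors [7], and the best worst-case upper bound is that of uniform sampling. Neither turns out to be tight. Rahman et al. state a lower bound of $\Omega(\sqrt k/\epsilon^2)$ samples. Their hard instance lies within $O(\epsilon)$ of a constant, so it concerns squared error of order $\epsilon^2$. In those units, Theorem 1 gives $\Omega(k\log\log(m/k)/\epsilon^2)$.

**Outline.** Section 2 sets up the problem. Section 3 contains the algorithm, the lower bound and the extensions. Section 4 discusses related work and the origins of our techniques.

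## 2. PROBLEM FORMULATION

### 2.1 Data and Samples

**Groups.** The groups form a $d$-dimensional grid $X$. Trendlines have $d=1$ and heatmaps have $d=2$. We assume that the side lengths are powers of two, which padding can arrange. There are $m=2^L$ groups, with $L\ge4$. Throughout, $d$ is fixed, and $c,C,C_1,\dots$ denote positive constants that depend only on $d$.

We write $|A|$ for cardinality and $\mathrm{vol}(A)=|A|/m$. For functions on $X$, let $\langle f,g\rangle=\frac1m\sum_x f(x)g(x)$, $\|f\|^2=\langle f,f\rangle$ and $\|f\|_A=\|f\mathbf 1_A\|$.

**Sampling Engine.** As in [1], an algorithm may request a sample from any group $x$. It receives $\mu(x)+\xi$, where $\mu:X\to\mathbb R$ is unknown. The noise is drawn afresh for each request and is sub-Gaussian with known parameter $\sigma^2$, meaning $\mathbb Ee^{\lambda\xi}\le e^{\sigma^2\lambda^2/2}$ for all $\lambda$. Requests may depend on earlier answers and on internal randomness.

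### 2.2 Visualizations and Their Error

A *box* is a product of intervals. A *$k$-block function* is constant on each box of some partition of $X$ into at most $k$ boxes. The partition need not arise from recursive cuts. We set

$$\mathrm{err}(\nu)=\|\nu-\mu\|^2,\qquad \mathrm{opt}_k=\min\{\mathrm{err}(h):h\text{ is a }k\text{-block function}\}.$$

An *incrementally improving trendline* [1] is a sequence of frames $F_1,\dots,F_m$. Frame $F_k$ has $k$ segments, obtained by splitting one segment of $F_{k-1}$. The displayed values may be updated in every frame.

### 2.3 Problem Statement

**Problem 1.** *Find the smallest order of $\psi(m)$ for which a single algorithm guarantees $\mathbb E\,\mathrm{err}(\nu_n)\le C(\mathrm{opt}_k+\sigma^2k\,\psi(m)/n)$ for all $\mu$ and $k$, after any sufficiently large number $n$ of samples.*

## 3. VISUALIZATION ALGORITHMS

Our algorithm repeatedly improves a current estimate $g$ by measuring the residual $\mu-g$. We first decide what to measure and how to use the measurements. We then show how to obtain them from samples, and that their cost is optimal.

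Two elementary facts are used throughout. If $\xi$ is sub-Gaussian with parameter $s^2$ and $b\ge0$, then

$$\Pr(|\xi|>b)\le2e^{-b^2/2s^2},\qquad \mathbb E(|\xi|-b)_+^2\le4s^2e^{-b^2/2s^2}.\tag{1}$$

The second bound follows by integrating the first. Next, let $\mathrm{soft}_b(y)=\mathrm{sign}(y)(|y|-b)_+$. Then

$$|\mathrm{soft}_b(y)-\theta|\le\min(|\theta|,2b)+(|y-\theta|-b)_+.\tag{2}$$

Indeed, if $|y-\theta|\le b$, then $\mathrm{soft}_b(y)$ lies between $0$ and $\theta$, and within $2b$ of $\theta$. The general case follows because $\mathrm{soft}_b$ is 1-Lipschitz.

### 3.1 Case 1: Measurements Are Given

**Definition 1.** A *feature* is a unit vector $\phi$ together with a set, its *support*, outside which it vanishes. A *layer* is a family of features with pairwise disjoint supports.

#### 3.1.1 Choosing the Features

**Approach.** We want a family with only polylogarithmically many layers, in which the correction from $g$ to any $k$-block function needs about $k$ features. Using all boxes takes too many layers. Using only dyadic boxes multiplies $k$ by a power of $\log m$.

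We therefore round each box to a relative precision of $1/\mathrm{polylog}(m)$. Rounding does harm only when the error of $g$ is concentrated near the boundary of the box. We show that all places where this can happen lie in a small set that can be computed from $g$ alone. That set can be sampled heavily.

**Justification.** Fix $g:X\to\mathbb R$ and a noise level $\tau>0$. Put

$$D=(2L)^d,\qquad \Gamma=DL^5\tau^2,\qquad \Gamma'=2^{d+2}\Gamma,\qquad K=2d(2L+2)^dD.$$

Let $P$ be the least power of two with $P\ge3dK^d\Gamma'/\tau^2$, and let $H=2(2L+2)^dP^d$. Neither depends on $\tau$, and $\ln H\le C\ln L$.

A *dyadic box* is a product of dyadic intervals. Every box is a disjoint union of at most $D$ dyadic boxes. A *marked box* $Q$ is a dyadic box with one of its $2^d$ vertices marked. Each group lies in at most $(2L+2)^d$ marked boxes. We use the following terms.

- For $x\in Q$, $Q[x]$ is the smallest box containing $x$ and the group at the marked vertex.
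- The *core* $Q^\circ$ is the box at the marked vertex whose sides are half those of $Q$. Sides of length one are kept.
- A box $R$ is *anchored in $Q$* if $R=Q[x]$ for some $x$ and $Q^\circ\subseteq R$.
- A box $Q[x]$ is *ruled* if, on each axis, its length is a multiple of $\max(1,\ell/P)$, where $\ell$ is the length of $Q$ on that axis. In particular, dyadic boxes are ruled.

For $Y\subseteq X$, the family $\mathcal A(g,Y)$ contains, for each ruled box $R$, an orthonormal basis of $\mathrm{span}\{\mathbf 1_{R\cap Y},\,g\mathbf 1_{R\cap Y}\}$, with support $R\cap Y$. Ruled boxes that share the shape of $Q$, the marking and the side lengths are disjoint. Hence $\mathcal A(g,Y)$ is a union of at most $H$ layers.

Finally, let $g_Q$ be the average of $g$ on $Q^\circ$, and define

$$B_Q=\Big\{x\in Q:\ (g(x)-g_Q)^2>\frac{K^d\Gamma'}{\mathrm{vol}(Q)},\ \ \|g-g_Q\|_{Q[x]}^2\le\Gamma'\Big\},\qquad U=\bigcup_QB_Q.$$

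**Lemma 1.** *We have $\mathrm{vol}(U)\le1/D$. For every $k$-block function $h$, there are orthonormal sets $S_0\subseteq\mathcal A(g,X\setminus U)$ and $S_1\subseteq\mathcal A(g,U)$ such that*

$$|S_0|\le2^{d+1}k+\frac{2\|h-g\|^2}{L^5\tau^2},\qquad |S_1|\le2Dk,\qquad \mathrm{dist}\big(h-g,\mathrm{span}(S_0\cup S_1)\big)^2\le2^dk\tau^2.$$

*Proof.* *The volume of $U$.* The two conditions defining $B_Q$ give

$$\mathrm{vol}(B_Q\cap Q[x])\le K^{-d}\,\mathrm{vol}(Q)\qquad\text{for every }x\in B_Q.$$

Identify $Q$ with $[0,1)^d$, with the marked vertex at the origin and each group occupying a half-open box. Cut the cube into $K^d$ equal subcubes. Arrange them in at most $dK^{d-1}$ chains running in direction $(1,\dots,1)$.

In a chain that meets $B_Q$, take the last subcube that does so, and a group $x\in B_Q$ that meets it. All earlier subcubes of the chain lie in $Q[x]$. The part of $B_Q$ in this chain thus has relative volume at most $2K^{-d}$. It follows that $\mathrm{vol}(B_Q)\le(2d/K)\mathrm{vol}(Q)$. Summing over marked boxes gives $\mathrm{vol}(U)\le1/D$.

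*Anchoring.* Cut an interval of length at least two at the midpoint of the smallest dyadic interval containing it. Each part is a prefix or suffix of its own smallest dyadic interval and covers more than half of it. Doing this on every axis, we partition $X$ into at most $2^dk$ anchored boxes on which $h$ is constant. Call such a box $R$ *light* if $\|h-g\|_R^2\le\Gamma$, and *heavy* otherwise.

*Light boxes.* Let $R$ be light and anchored in $Q$, and let $h_R$ be the value of $h$ on $R$. Jensen's inequality on the core gives

$$(h_R-g_Q)^2\le2^d\Gamma/\mathrm{vol}(Q).$$

Therefore $\|g-g_Q\|_R^2\le2\Gamma+2^{d+1}\Gamma\le\Gamma'$. Every $x\in R$ has $Q[x]\subseteq R$, so it satisfies the second condition in the definition of $B_Q$. If $x\notin U$, it must fail the first. Thus

$$(h_R-g(x))^2\le3K^d\Gamma'/\mathrm{vol}(Q)\qquad\text{for }x\in R\setminus U.$$

Round the sides of $R$ down to obtain a ruled box $R'\subseteq R$. This removes volume at most $d\,\mathrm{vol}(Q)/P$, so

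$$\|h-g\|^2_{(R\setminus R')\setminus U}\le\tau^2.$$

Put the features of $R'$, of which there are at most two, into $S_0$. Their span contains $(h-g)\mathbf 1_{R'\setminus U}$.

*Heavy boxes and $U$.* There are at most $\|h-g\|^2/\Gamma$ heavy boxes. Split each into at most $D$ dyadic boxes and put their features into $S_0$. For $S_1$, split each of the original $k$ blocks into at most $D$ dyadic boxes and take their features in $\mathcal A(g,U)$. On these parts $h-g$ is represented exactly. The boxes used for each $S_i$ are disjoint, so both sets are orthonormal. ∎

#### 3.1.2 Reconstructing the Residual

**Approach.** Suppose we have estimates $z_\phi$ of $\langle u,\phi\rangle$ for all $\phi$ in a family $\mathcal A$, and nearly all are accurate to within $2t$. We choose a vector of small norm that nearly agrees with them. For $M>0$, define

$$W(w)=\sum_{\phi\in\mathcal A}\big(|\langle w,\phi\rangle-z_\phi|-2t\big)_+^2,\qquad \hat u=\arg\min_w\ \|w\|^2+M\,W(w).\tag{3}$$

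This is a convex quadratic program. If all features vanish outside $Y$, so does $\hat u$.

**Justification.** The program competes with every orthonormal subset of $\mathcal A$ without searching for one.

**Lemma 2.** *For every $u$ and every orthonormal $S\subseteq\mathcal A$,*

$$\|\hat u-u\|^2\le\mathrm{dist}(u,\mathrm{span}\,S)^2+8t\sqrt{|S|}\,\|u\|+\frac{2\|u\|^2}{M}+2M\,W(u).$$

*Proof.* Let $\delta=u-\hat u$. By strong convexity, the objective at $u$ exceeds its minimum by at least $\|\delta\|^2$. Since $\|u\|^2-\|\hat u\|^2=2\langle\delta,u\rangle-\|\delta\|^2$, we get

$$2\|\delta\|^2+MW(\hat u)\le2\langle\delta,u\rangle+MW(u).$$

Let $v$ be the projection of $u$ onto $\mathrm{span}\,S$. Then $2\langle\delta,u-v\rangle\le\|\delta\|^2+\|u-v\|^2$. By the triangle inequality through the values $z_\phi$, the projection of $\delta$ onto $\mathrm{span}\,S$ has norm at most $4t\sqrt{|S|}+\sqrt{W(u)}+\sqrt{W(\hat u)}$. As $\|v\|\le\|u\|$,

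$$2\langle\delta,v\rangle\le8t\sqrt{|S|}\,\|u\|+2\|u\|^2/M+MW(u)+MW(\hat u).$$

Substituting these two bounds proves the lemma. ∎

### 3.2 Case 2: Measurements Come from Samples

#### 3.2.1 Taking a Second Look

**Approach.** Let $\mathcal A$ be a union of at most $H$ layers, with all supports in $Y$. In this subsection $H$ may be any number with $H\ge L+1$. Given $g$ and an integer $r\ge1$, put

$$\tau^2=\frac{\sigma^2}{rm},\qquad t=8\tau\sqrt{\ln H},\qquad q=\frac1{2H^3},\qquad \theta_\phi=\langle\mu-g,\phi\rangle.$$

The procedure *Screen* has three steps.

1. Draw $r$ samples from each group of $Y$. With $\bar y$ the sample means, compute $y_\phi=\langle\bar y-g,\phi\rangle$. Flag $\phi$ if $|y_\phi|>t$. Set $z_\phi=0$ for unflagged features.
2. Divide each layer into *classes* by support size in $[a,2a)$, for $a=1,2,4,\dots,m$. For a class, put $N=|Y|/a$. Call the class *crowded* if it has more than $qN$ flagged features.
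3. In a crowded class, set $z_\phi=y_\phi$ for flagged $\phi$. In any other class, draw $rL$ fresh samples from each group in a flagged support, and let $z_\phi$ be the statistic recomputed from these samples.

**Justification.** The second look is skipped only when a class has many flags. Apart from a rare event, that class then has many real features, and its errors can be charged to them.

**Lemma 3.** *Screen takes at most $2r|Y|$ samples, and*

$$\mathbb E\sum_{\phi\in\mathcal A}\big(|z_\phi-\theta_\phi|-2t\big)_+^2\le H^{-20}\Big(\tau^2+\sum_{\phi\in\mathcal A}\min(\theta_\phi^2,\tau^2)\Big).$$

*Proof.* There are at most $H^2$ classes. In step 3, each uses at most $qN\cdot2a\cdot rL\le r|Y|/H^2$ samples. This gives the sample bound.

Fix a class. It has at most $N$ features. Their errors $\xi_\phi=y_\phi-\theta_\phi$ are independent and sub-Gaussian with parameter $\tau^2$. By (1),

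$$\Pr(|\xi_\phi|>t/2)\le2H^{-8}\le q/4,\qquad \mathbb E(|\xi_\phi|-t)_+^2\le\omega:=4\tau^2H^{-32}.$$

Let $A$ be the number of features in the class with $|\theta_\phi|>t/2$. We bound three contributions to the expected sum.

*Unflagged features.* Here $|\theta_\phi|\le t+|\xi_\phi|$. The summand is at most $(|\xi_\phi|-t)_+^2$, and it vanishes unless $|\theta_\phi|>2t$. The contribution is at most $A\omega$.

*Remeasured features.* The fresh error has parameter $\tau^2/L$. By (1), each feature contributes at most $4\tau^2H^{-128L}$. There are at most $m\le H^L$ features, so the total is at most $\omega$.

*Flagged features of a crowded class.* Each summand is at most $(|\xi_\phi|-t)_+^2$. If $qN\le2(A+1)$, the contribution is at most $N\omega\le2(A+1)\omega/q$.

Otherwise, fix $\phi$, and let $Z$ count the other features $\phi'$ of the class with $|\xi_{\phi'}|>t/2$. Crowding implies $Z>qN-A-1>qN/2$. The count $Z$ is independent of $\xi_\phi$, and its mean and variance are at most $qN/4$. Chebyshev's inequality gives $\Pr(Z>qN/2)\le4/(qN)$. Summing over $\phi$, the contribution is at most $4\omega/q$.

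The class therefore contributes at most $9H^3(A+1)\omega=36H^{-29}\tau^2(A+1)$. Sum over the classes, and note that $t/2\ge\tau$ and $36\le H^7$. ∎

We now combine the last two lemmas. Let $u=(\mu-g)\mathbf 1_Y$, run *Screen*, and solve (3) with $M=H^9$. Bessel's inequality in each layer gives $\sum_\phi\theta_\phi^2\le H\|u\|^2$. So for every fixed orthonormal $S\subseteq\mathcal A$,

$$\mathbb E\|\hat u-u\|^2\le\mathrm{dist}(u,\mathrm{span}\,S)^2+64\tau\sqrt{|S|\ln H}\,\|u\|+H^{-7}(\tau^2+\|u\|^2).\tag{4}$$

#### 3.2.2 A Lower Bound for Every Sampler

**Theorem 1.** *Let the noise be $\mathcal N(0,\sigma^2)$ and let $2d+1\le k\le m$. For every adaptive, randomized algorithm that takes at most $n$ samples and outputs any function $\nu$, there is a $k$-block $\mu$ with*

$$\mathbb E\,\mathrm{err}(\nu)\ge c\,\frac{\sigma^2k\ln\ln(6m/k)}{n}.$$

We hide bumps of random position and scale. A sampler cannot, for most points, oversample even one of the nested boxes around the point. Until it does, the mixture over scales at that point is hard to distinguish from no bump.

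*Proof.* *The prior.* Halve $X$ repeatedly to obtain nested partitions into $1,2,4,\dots,m$ boxes of equal size. Let $p$ be the largest power of two with $(2d+1)p\le k$. Call the boxes of the $p$-box partition *cells*, and put $J=\log_2(m/p)$. For $1\le i\le J$, let $I_i(x)$ be the box containing $x$ that lies $i$ levels below its cell. Set

$$s=\ln(1+J/96),\qquad \Delta=\frac{\sigma^2s}{16n},\qquad f_{x,i}=\sqrt{\Delta p2^i}\;\mathbf 1_{I_i(x)}.$$

Then $\|f_{x,i}\|^2=\Delta$. Independently in each cell, let $\mu$ be zero with probability $1/2$. Otherwise let it be $f_{x,i}$, with $x$ uniform in the cell and $i$ uniform in $\{1,\dots,J\}$. Each cell needs at most $2d+1$ blocks, so $\mu$ is a $k$-block function.

At least half of the cells receive at most $2n/p$ samples in expectation under this prior. Fix such a cell $V$, and regard everything in the other cells as internal randomness. Let $\Pr_0$ be the law of the run when $\mu=0$ on $V$. The number $n_V$ of samples in $V$ satisfies $\mathbb E_0n_V\le4n/p$.

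*Most points are never oversampled.* Put $T=16n/p$. For $x\in V$, let $G_x$ be the event that, for every $i$, the run takes at most $T2^{-i}$ samples in $I_i(x)$. In any run, the maximal boxes that exceed their quota are disjoint. Hence they cover at most a fraction $n_V/T$ of $V$, and

$$\operatorname{avg}_{x\in V}\Pr\nolimits_0(G_x)\ge3/4.\tag{5}$$

*Stopped likelihood ratios.* Fix $x$, and halt the run just before any request that would violate $G_x$. For $f$ supported in $V$, put

$$Z_f=\exp\Big(\sigma^{-2}\sum_j\big(f(x_j)Y_j-f(x_j)^2/2\big)\Big),$$

where $(x_j,Y_j)$ are the requests and answers of the halted run. This is a likelihood ratio at a bounded stopping time, so $\mathbb E_0Z_f=1$. Moreover,

$$Z_fZ_{f'}=Z_{f+f'}\exp\Big(\sigma^{-2}\sum_jf(x_j)f'(x_j)\Big).$$

Take $f=f_{x,i}$ and $f'=f_{x,i'}$ with $i\le i'$. The quota on $I_{i'}(x)$ bounds the last exponent by

$$\sigma^{-2}\Delta p\,2^{(i+i')/2}\,T2^{-i'}=s\,2^{-(i'-i)/2}.$$

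Let $\bar Z_x=J^{-1}\sum_iZ_{f_{x,i}}$. We have $e^{s\lambda}-1\le\lambda(e^s-1)$ for $\lambda\in[0,1]$, and $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$. Therefore

$$\mathrm{Var}_0(\bar Z_x)\le\frac{6(e^s-1)}J=\frac1{16},\qquad\text{and so}\qquad\mathbb E_0|\bar Z_x-1|\le\frac14.\tag{6}$$

*From testing to error.* Let $E$ be the event $\|\nu\|_V^2\le\Delta/4$. On $G_x$ the halted run is the full run. By (5) and (6),

$$\Pr(E\mid V\text{ has a bump})\ge\operatorname{avg}_x\mathbb E_0\big[\bar Z_x\mathbf 1_{E\cap G_x}\big]\ge\Pr\nolimits_0(E)-\tfrac12.$$

The squared error on $V$ is at least $\Delta/4$ if there is a bump and $E$ occurs, or if there is no bump and $E$ fails. Its expectation is thus at least $\Delta/16$. Summing over at least $p/2$ cells gives Bayes risk at least $p\sigma^2s/(512n)$. Finally, $p>k/(4d+2)$ and $s\ge\frac1{96}\ln(1+J)\ge\frac1{96}\ln\ln(6m/k)$. ∎

When $n\ge m\ln L$, all means in this construction lie in $[0,\sigma]$. The bound therefore also holds in the bounded-mean model of [1].

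### 3.3 The *Revisit* Algorithm

> **Algorithm 1: *Revisit***
>
> **Start.** Draw one sample per group. Soft-threshold the coefficients of this array in the tensor-product Haar basis at level $\sigma\sqrt{2\ln m/m}$. Call the result $g_0$.
>
> **Phase $j=1,2,\dots$** Put $r=2^j$, $\tau^2=\sigma^2/(rm)$ and $g=g_{j-1}$.
>
> 1. Compute $U$ from $g$ and $\tau$.
> 2. Run *Screen* on $\mathcal A(g,X\setminus U)$ with parameter $r$. Solve (3) with $M=H^9$ to get $\hat u_0$.
> 3. Do the same on $\mathcal A(g,U)$ with parameter $rD$, to get $\hat u_1$.
> 4. Set $g_j=g+\hat u_0+\hat u_1$.

By Lemmas 1 and 3, phase $j$ takes at most $4\cdot2^jm$ samples. So $g_j$ is available within $8\cdot2^jm$ samples in total. We define $\nu_n=g_j$ for the largest $j$ with $8\cdot2^jm\le n$. Apart from reading its samples, a phase needs $\mathrm{poly}(m)$ arithmetic operations and two convex quadratic programs of size $\mathrm{poly}(m)$.

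For the analysis, fix any $k$. The algorithm does not know it. Write

$$\alpha=\sqrt{\mathrm{opt}_k},\qquad b_j=\sigma\sqrt{\frac{k\ln L}{2^jm}},\qquad e_j=\Big(\sqrt{\mathbb E\,\mathrm{err}(g_j)}-\alpha\Big)_+.$$

**Lemma 4.** *We have $e_0\le CL^db_0$, and for $j\ge1$,*

$$e_j\le C\Big(b_j+\sqrt{b_je_{j-1}}+\frac{\alpha+e_{j-1}}L\Big).$$

*Proof.* Let $h$ attain $\mathrm{opt}_k$. It has at most $k(2L+1)^d$ nonzero Haar coefficients. By (1), (2) and Minkowski's inequality,

$$\sqrt{\mathbb E\,\mathrm{err}(g_0)}\le\alpha+2\sigma\sqrt{\frac{2k(2L+1)^d\ln m}{m}}+\frac{2\sigma}{\sqrt m}.$$

This gives the first claim.

For the second, condition on $g=g_{j-1}$ and put $u=\mu-g$. Take $S_0,S_1$ from Lemma 1. Apply (4) on $X\setminus U$ with noise level $\tau$, and on $U$ with noise level $\tau/\sqrt D$, and add the results.

The two distance terms sum to at most $(\alpha+\tau\sqrt{2^dk})^2$. On $U$, the lower noise level cancels the factor $D$ in $|S_1|$. Since $\|h-g\|\le\alpha+\|u\|$ and $\ln H\le C\ln L$, the two middle terms sum to at most

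$$Cb_j\|u\|+C(\alpha+\|u\|)\|u\|/L^2.$$

Absorbing the last terms of (4), we obtain

$$\mathbb E[\mathrm{err}(g_j)\mid g]\le(\alpha+Cb_j)^2+Cb_j\|u\|+C(\alpha^2+\|u\|^2)/L^2.$$

Now take expectations and use $\mathbb E\|u\|\le(\mathbb E\|u\|^2)^{1/2}\le\alpha+e_{j-1}$. After enlarging $C$,

$$\mathbb E\,\mathrm{err}(g_j)\le(\alpha+Cb_j)^2+Cb_je_{j-1}+C(\alpha+e_{j-1})^2/L^2.$$

Taking square roots finishes the proof. ∎

### 3.4 Error Across Phases

If $L$ is below a constant $L_0(d)$, we let *Revisit* output the plain sample means instead. Their expected error is at most $2\sigma^2m/n\le C\sigma^2/n$.

**Theorem 2.** *For every $\mu:X\to\mathbb R$ and every $n\ge16\cdot4^d\,m\ln L$, Revisit satisfies*

$$\sqrt{\mathbb E\,\mathrm{err}(\nu_n)}\le\min_{k\ge1}\left[\Big(1+\frac CL\Big)\sqrt{\mathrm{opt}_k}+C\sigma\sqrt{\frac{k\ln L}{n}}\right],\qquad L=\log_2m.$$

*Proof.* We may assume $L\ge L_0$. Fix $k$ and let $\rho_j=e_j/(b_j+\alpha/L)$. The denominator shrinks by at most a factor $\sqrt2$ per phase. So Lemma 4 gives, for some $C_1\ge1$ and large enough $L_0$,

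$$\rho_0\le L^{d+1},\qquad \rho_j\le C_1\max\big(1,\sqrt{\rho_{j-1}},\rho_{j-1}/L\big).$$

Take $L_0\ge C_1^2$. While $\rho_{j-1}>L^2$, each phase divides it by at least $\sqrt L$. Once it is at most $L^2$, it stays so. Hence $\rho_j\le L^2$ for all $j\ge2d$.

From then on, the third term of the maximum is at most the second. The numbers $\rho'_j=\max(1,\rho_j/C_1^2)$ therefore satisfy $\rho'_j\le\sqrt{\rho'_{j-1}}$, and so $\rho'_{2d+i}\le L^{2/2^i}$. Thus $\rho_j\le C$ whenever $2^j\ge4^d\ln L$.

The index $j$ that defines $\nu_n$ has $2^jm>n/16$. It meets this condition, and $b_j\le4\sigma\sqrt{k\ln L/n}$. ∎

For comparison we use a theorem of Candès and Davenport [8]. Suppose one observes $A\mu+\mathcal N(0,\sigma^2I)$, where $A$ is a fixed matrix with at least $s$ rows. Then every estimator has $\mathbb E\,\mathrm{err}\ge c\sigma^2s\ln(m/s)/\|A\|_F^2$ for some $\mu$ with at most $s$ nonzero entries. A fixed allocation of $n$ samples has $\|A\|_F^2=n$, and such a $\mu$ has at most $2ds+1$ blocks. Together with Theorems 1 and 2, this resolves Problem 1.

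**Corollary 1.** *Let the noise be Gaussian, $2d+1\le k\le\sqrt m$, and $n\ge Cm\ln\ln m$. The minimax expected error over $k$-block data under adaptive sampling is*

$$\Theta\!\left(\frac{\sigma^2k\ln\ln m}{n}\right).$$

*Every allocation fixed in advance, including the uniform one, has worst-case expected error $\Omega(\sigma^2k\ln m/n)$.*

### 3.5 Extensions

#### 3.5.1 Incrementally Improving Trendlines

The estimate $\nu_n$ assigns a value to every group. For $d=1$, we can present it one split at a time. Suppose each iteration has a budget of $N\ge64m\ln L$ samples.

**Approach.** At each iteration $p$ that is a power of two, compute the best $(p+1)$-segment approximation $h_p$ of $\nu_{pN}$ by dynamic programming. Insert its cuts one at a time during iterations $p+1,\dots,2p$. If none is missing, insert any unused cut. Frame $F_k$ displays the averages of $\nu_{kN}$ over its segments.

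**Theorem 3.** *These frames form an incrementally improving trendline, and for every $\mu$ and $k$,*

$$\mathbb E\,\mathrm{err}(F_k)\le C\min_{j\le\lceil k/4\rceil}\Big(\mathrm{opt}_j+\frac{\sigma^2j\ln L}{kN}\Big).$$

*Proof.* Let $\Pi$ be the projection onto functions constant on the segments of $F_k$. Then $\|F_k-\mu\|\le\|\nu_{kN}-\mu\|+\|\Pi\mu-\mu\|$. With Theorem 2, this settles $k=1$.

For $k\ge2$, let $p$ be the largest power of two with $2p\le k$. Then $p>k/4$, and $F_k$ contains all cuts of $h_p$. If $h$ has at most $p+1$ segments, then $\|h_p-\nu_{pN}\|\le\|h-\nu_{pN}\|$, and so

$$\|\Pi\mu-\mu\|\le\|h_p-\mu\|\le\|h-\mu\|+2\|\nu_{pN}-\mu\|.$$

Apply Theorem 2 at $n=pN$ and $n=kN$. ∎

By Theorem 1, the sampling term is optimal for $3\le j\le\sqrt m$, even among algorithms that redraw the chart freely.

#### 3.5.2 Heatmaps Cannot Be Refined at This Rate

On $3k$-block data, the $3k$-block function nearest to $\nu_n$ has at most four times the error of $\nu_n$. Its expected error is thus at most $A\sigma^2/n$, with $A=O(k\ln\ln m)$. An algorithm that never removes a cut cannot match this with few blocks.

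**Theorem 4.** *Let $k\ge4$ be a power of two and $A\ge1$. Consider a $w\times w$ heatmap with $w\ge2304Ak$ and Gaussian noise. Suppose an algorithm displays block functions on successively refined partitions. Suppose also that its expected error after $n$ samples is at most $A\sigma^2/n$, for all $3k$-block data and all $n\ge n_0$. Then on some $3k$-block data, for all large $n$, it displays at least $k^2/8$ blocks with probability at least $1/4$.*

*Proof.* Let $\gamma^2=48A\sigma^2/n_0$, and let $\mu_0$ alternate between $\pm\gamma$ on $k$ equal vertical strips. Call a row *coarse* if it meets at most $k/4$ blocks at time $n_0$.

Group the strips into $k/2$ adjacent pairs. On a coarse row, the display is constant across at least half of the pairs, so that row has mean squared error at least $\gamma^2/2$. Under $\mu_0$, the expected fraction of coarse rows is therefore at most $1/24$.

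Divide the rows into bands of $k$ consecutive rows. By Markov's inequality, some band has expected coarse fraction at most $1/8$ and receives at most $3n_0k/w$ samples in expectation by time $n_0$. With probability at least $3/4$, at most half of its rows are coarse.

Let $\mu_1$ equal $\mu_0$ outside this band and alternate between $\pm\gamma$ row by row inside it. It has at most $3k$ blocks. The Kullback–Leibler divergence from the run under $\mu_0$ to the run under $\mu_1$, up to time $n_0$, is at most

$$\frac{2\gamma^2}{\sigma^2}\cdot\frac{3n_0k}{w}\le\frac18.$$

By Pinsker's inequality, under $\mu_1$ there is probability at least $1/2$ that $k/2$ rows of the band each meet more than $k/4$ blocks. Refinement preserves this property.

For large $n$, the error is below $\gamma^2/m$ with probability at least $3/4$. Every displayed sign is then correct, so no block meets two rows of the band. Both events occur with probability at least $1/4$, and together they force $k^2/8$ blocks. ∎

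#### 3.5.3 Ideal Wavelet Adaptation

For $d=1$, let $\theta_i$ be the Haar coefficients of $\mu$, and put

$$R_n(\mu)=\frac{\sigma^2}n+\sum_i\min\Big(\theta_i^2,\frac{\sigma^2}n\Big).$$

Apart from its first term, this is the risk of an oracle that knows which coefficients to keep. Under uniform sampling with Gaussian noise, the best possible value of $\sup_\mu\mathbb E\,\mathrm{err}/R_n(\mu)$ is $(2+o(1))\ln m$ [2].

**Theorem 5.** *With $n\ge2m$ adaptive samples, the best possible value is $\Theta(\ln\ln m)$. Two rounds of sampling attain it.*

*Proof.* The Haar basis has $L+1$ layers. Run *Screen* with $g=0$, $H=L+1$ and $r=\lfloor n/2m\rfloor$. Estimate each coefficient by $\mathrm{soft}_{2t}(z_\phi)$. By (2) and Lemma 3, the expected error is at most $C\ln L\cdot R_n(\mu)$.

For the lower bound, repeat the proof of Theorem 1 with $p=1$ and $J=L-1$, taking $f_{x,i}$ to be $\sqrt\Delta$ times the Haar function on $I_i(x)$. The estimates there use only the absolute values of the bumps, which are unchanged. Every signal in this prior has $R_n(\mu)\le2\sigma^2/n$, while the Bayes risk is at least $c\sigma^2\ln L/n$. ∎

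## 4. RELATED WORK

**Sampling for Visualization.** Online aggregation [9] reports running estimates for every group. Adaptive sampling has been used to order the bars of a chart [10] and to match histograms [11]. These methods do not pool groups over an unknown partition. Our data model, error measure and notion of refinement come from [1].

**Adaptive Sensing.** Screening coarsely and then remeasuring the survivors is the idea of distilled sensing [12] and sequential thresholding [13], which treat single coordinates. *Screen* adapts it to many overlapping layers. Castro and Tánczos [14] study support recovery for structured sets of known size. Indyk, Price and Woodruff [15] reduce a logarithm to a double logarithm for sparse recovery, in a different model that counts arbitrary linear measurements.

**Active Regression.** Castro, Willett and Nowak [16] and Bull [17] obtain faster rates under conditions that make fine structure detectable at coarser scales. Theorem 2 places no condition on the means.

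**Sources of the Techniques.** Fitting subject to bounds on residual correlations, as in (3), goes back to Nemirovski [18] and the Dantzig selector [19]. Mixtures over scales yield $\log\log$ lower bounds under fixed designs in Spokoiny [20] and in Gao, Han and Zhang [4]. The latter obtain a $k\log\log$ rate for monotone signals. Theorem 1 carries such a mixture over to adaptive samplers, by stopping it separately at each point and applying the dyadic maximal inequality. The start of Algorithm 1 is wavelet shrinkage [2]. The doubling in Theorem 3 is standard in incremental approximation [21].

## 5. CONCLUSIONS

When a sampler can revisit groups, the cost of not knowing the blocks of a visualization is a factor of order $\log\log m$, against $\log m$ for every fixed allocation. One polynomial-time algorithm attains this rate in every fixed dimension and for all block counts at once. Trendlines can be revealed by successive splits at the same rate. Compact heatmaps must sometimes withdraw a cut. The sharp constant remains open, as does the optimal rate for bounded means when there are fewer samples than groups.
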